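# Exploration by Paths: Minimax Regret up to Constants for Linear Bandits with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of linear bandits with memory up to universal constants. Let $T$ be the horizon, $d$ the dimension, $M$ the memory length, $\sigma$ the noise scale, and $B=RS$ the product of the norm bounds on the memory map and the reward parameter. For all $d,M,T\ge2$, the minimax regret has order

$$\min\big\{BT,\ \sigma d\sqrt T+dBM\Lambda_\star\big\},\qquad \Lambda_\star=\log\left(e+\frac{\log_+\frac{T}{d(M+1)}}{\log\big(e+\frac{B(M+1)}{\sigma\sqrt T}\big)}\right).$$

The best previous upper bound, due to Liu and Jia (2026), has a logarithmic factor on both terms. We remove it from the statistical term and reduce it to $\Lambda_\star=O(\log\log T)$ in the memory term. Our algorithm explores $3d$ action sequences in each of $O(\Lambda_\star)$ phases. A new multiscale lower bound shows that $\Lambda_\star$ is necessary in every dimension $d\ge 2$. In particular, the purely additive rate $dBM+\sigma d\sqrt T$ is unattainable in general.

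## 1. Introduction

In a linear bandit, the mean reward of an action is the inner product of its features with an unknown parameter (Abbasi-Yadkori et al. 2011, Lattimore and Szepesvári 2020). This model ignores the after-effects of decisions. An advertisement may tire a user, and a cache refresh changes the value of the next few refreshes. Linear bandits with memory (LBM), introduced by Clerici et al. (2023), capture such effects through a known matrix that depends on the last $M$ actions.

Clerici et al. (2023) obtained regret of order $T^{3/4}$. Ann et al. (2026) improved this to a bound whose memory term scales as $\sqrt{MT}$. Liu and Jia (2026) then proved an upper bound of order $(dBM+\sigma d\sqrt T)L_T$, where $L_T=\log(1+TB^2/(\sigma d)^2)$, and a lower bound of order $dBM+\sigma d\sqrt T$. The costs of memory and estimation therefore add up to logarithmic factors, but the exact rate was left open.

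Closing the gap raises two difficulties. First, each change of plan can cost order $BM$, and replanning whenever a determinant doubles permits order $dL_T$ changes. Phased elimination replans less often, but LBM has no fixed set of arms to eliminate, since good behavior may be a long, nonrepeating action sequence. Second, switching lower bounds for $d$-armed bandits concern regret near $\sigma\sqrt{dT}$. Our learner can afford $\sigma d\sqrt T$, which makes those instances too easy when $d$ is large. This leads to our question:

> *What is the exact price of memory, and does it ever depend on the horizon?*

We answer both parts.

- **We design Path Elimination (Algorithm 1) in Section 3.** It measures each action sequence against the best long-run reward rate, and explores $3d$ sequences that are jointly informative about all nearly optimal ones.
- **We prove a sharper upper bound in Section 4.1.** Theorem 1 gives regret $O(\sigma d\sqrt T+dB(M+1)\Lambda_\star)$ for every bounded memory map. It also has a high-probability form, and it improves further for small action sets.
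- **We prove a matching lower bound in Section 4.2.** The instance behind Theorem 2 forces $\Omega(d)$ changes of action at each of $\Omega(\Lambda_\star)$ scales. When $M$ has order $\sqrt T$ and the other parameters are fixed, the minimax regret is $\Theta(\sqrt T\log\log T)$.

**Table 1. Regret bounds for LBM.**

| Work | Algorithm | Regret |
|---|---|---|
| Clerici et al. (2023) | OFUL-memory | $\widetilde O\big(R(S+\sigma)\sqrt{dM}\,T^{3/4}\big)$ |
| Ann et al. (2026) | OFUL-memory, refined | $\widetilde O\big(B\sqrt{dMT}+\sigma\max\{1,S\}\sqrt{d\max\{d,R^2\}T}\big)$ |
| Liu and Jia (2026) | RSM-LinUCB | $O\big(dBML_T+\sigma d\sqrt T\,L_T\big)$ |
| Liu and Jia (2026) | Lower bound | $\Omega\big(dBM+\sigma d\sqrt T\big)$ |
| **Theorem 1** | Path Elimination | $O\big(dBM\Lambda_\star+\sigma d\sqrt T\big)$ |
| **Theorem 2** | Lower bound | $\Omega\big(dBM\Lambda_\star+\sigma d\sqrt T\big)$ |

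*Notes.* The table takes $d,M\ge2$, $T\ge\max\{dM,(\sigma d/B)^2\}$ and a constant confidence level. The first two rows are as reported by Liu and Jia (2026).

## 2. Problem Setup

We use the model of Liu and Jia (2026). The action set $\mathcal A$ lies in the Euclidean unit ball of $\mathbb R^d$. The state at round $t$ is $s_t=(a_{t-M},\dots,a_{t-1})\in\mathcal A^M$, with $s_1$ given. Playing $a_t$ yields

$$y_t=\langle\phi(s_t,a_t),\theta^\star\rangle+\eta_t,\qquad \phi(s,a)=A(s)^\top a .$$

The memory map satisfies $\|A(s)\|_{\rm op}\le R$, and $\theta^\star$ belongs to $\Theta=\{\theta:\|\theta\|_2\le S\}$. Given the past and the current action, $\eta_t$ is centered and $\sigma$-sub-Gaussian. The learner knows $\mathcal A$, $A$, $s_1$, $M$, $T$ and the positive constants $R,S,\sigma$. Mean rewards lie in $[-B,B]$, where $B=RS$.

Let $\mathrm{OPT}_T$ be the supremum of the total mean reward over all sequences of $T$ actions started from $s_1$. The regret and the minimax regret are

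$$\mathrm{Reg}_T=\mathrm{OPT}_T-\sum_{t=1}^T\langle\phi(s_t,a_t),\theta^\star\rangle,\qquad \mathfrak R=\sup_{\mathcal A,A,s_1}\ \inf_\pi\ \sup_{\theta^\star,\,\text{noise}}\mathbb E[\mathrm{Reg}_T].$$

Write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. We use the quantities

$$b=2B(M+1),\quad \rho_{\rm mem}=dB(M+1),\quad L=\log_+\frac T{d(M+1)},\quad \Lambda(x)=\log\Big(e+\frac{L}{\log(e+\rho_{\rm mem}/x)}\Big).$$

The function $\Lambda$ is nondecreasing, and $\Lambda_\star=\Lambda(\sigma d\sqrt T)$.

## 3. Path-Based Algorithm Design

**Paths and deficits.** A *path* $w$ is a starting state followed by $|w|\ge1$ actions. If $\phi_1,\dots,\phi_{|w|}$ are the features along it, set

$$\Phi(w)=\sum_j\phi_j,\qquad G(w)=\sum_j\phi_j\phi_j^\top .$$

The learner can *execute* any path. It spends $M$ set-up rounds playing the entries of the starting state, and then plays the actions of the path. Define the best reward rate and the *deficit* of a path by

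$$g(\theta)=\inf_{n\ge1}\frac1n\sup_{|w|=n}\langle\Phi(w),\theta\rangle,\qquad D_\theta(w)=|w|\,g(\theta)-\langle\Phi(w),\theta\rangle .$$

When a path is cut into consecutive pieces, its deficit is the sum of their deficits.

**Input and schedule.** The input is $\delta\in(0,1]$. Put

$$m=\min\{d,\,1+(M+1)\log|\mathcal A|\},\qquad \rho_{\rm est}=\sigma\sqrt{dT\big(m+\log(1/\delta)\big)},\qquad \kappa=e+\rho_{\rm mem}/\rho_{\rm est},$$

so that $m=d$ for infinite $\mathcal A$. If $T\le d(M+1)$, the learner plays arbitrarily. Otherwise, let

$$u_1=\frac{d(M+1)}T,\qquad u_{k+1}=u_k^{3/4},\qquad K=\min\{k:u_k\ge1/\kappa\}.$$

Set $n_0=0$ and $\epsilon_1=2B$. For $1\le k\le K$, define

$$n_k=\Big\lceil\frac{u_kT}d\Big\rceil,\quad \beta_k=2\sigma\sqrt{m+\log\frac3{\delta u_k}},\quad \epsilon_{k+1}=\frac{12\beta_k}{\sqrt{n_k}},\quad c_k=b+(\epsilon_k+\epsilon_{k+1})n_k .$$

---

**Algorithm 1: Path Elimination** (stop as soon as $T$ rounds have been played)

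Set $\mathcal C_1=\Theta$. For $k=1,\dots,K$:

1. Choose $\bar\theta_k\in\mathcal C_k$ and let $\mathcal W_k=\{w:|w|\le n_k,\ D_{\bar\theta_k}(w)\le2c_k\}$.
2. Choose $w_1,\dots,w_{3d}\in\mathcal W_k$, with repetition allowed, such that $V_k=\sum_iG(w_i)$ satisfies
$$\operatorname{tr}\big(V_k^{-1}G(w)\big)\le1\quad\text{for all }w\in\mathcal W_k.\tag{1}$$
3. Execute these paths. Compute $\hat\theta_k=V_k^{-1}\sum_t\phi(s_t,a_t)y_t$, summing over the rounds of this phase other than set-up rounds.
4. With $\|\theta\|_{(k)}=\sup_{\phi(s,a)\ne0}|\langle\phi(s,a),\theta\rangle|/\|\phi(s,a)\|_{V_k^{-1}}$, set
$$\mathcal C_{k+1}=\{\theta\in\mathcal C_k:\|\theta-\hat\theta_k\|_{(k)}<\beta_k\}.$$
If this set is empty, replace it by $\{\bar\theta_k\}$.

Finally, choose $\bar\theta_{K+1}\in\mathcal C_{K+1}$ and execute a path $w$ of length $T$ with $D_{\bar\theta_{K+1}}(w)\le b$.

---

**Exploration with $3d$ paths.** Inverses are taken on the span of all features. Every one-step path belongs to $\mathcal W_k$, so some choice of $3d$ paths makes $V_k$ invertible there. Lemma 4 in Appendix C then provides a choice satisfying (1). Each phase spends $3dM$ rounds on set-up, however long its paths are.

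**Remark 1 (Implementation).** For finite $\mathcal A$, the rate $g(\theta)$ is the maximum mean weight of a cycle in the state graph. Finding a path that violates (1) is a planning problem with an additive reward and one additive constraint. We assume exact planning and make no claim about running time. For infinite $\mathcal A$, enumerate a countable dense subset of $\Theta$ and let $\bar\theta_k$ be its first element in $\mathcal C_k$. All path choices then depend on a countably valued variable, so the policy is measurable.

## 4. Theoretical Guarantee

### 4.1. Upper Bound of Path Elimination

We first note that no path can beat the rate $g$ by more than a boundary term. This is an undiscounted counterpart of the value-span lemma of Liu and Jia (2026).

**Lemma 1 (Deficits).** *For every $\theta\in\Theta$ and every path $w$, we have $-b\le D_\theta(w)\le2B|w|$. For every $n$, some path of length $n$ has $D_\theta(w)\le b$.*

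The next lemma says that all surviving parameters roughly agree on which paths are good. It covers paths much longer than those explored so far. It also holds after $\theta^\star$ has been eliminated, which limits the cost of an estimation failure.

**Lemma 2 (Transfer of deficits).** *On every run, for all $k\le K+1$, all $\theta,\theta'\in\mathcal C_k$ and all paths $w$,*

$$D_{\theta'}(w)\le2D_\theta(w)_++\epsilon_k(|w|+n_{k-1}).$$

**Lemma 3 (Regret decomposition).** *Let $J\le K+1$ be the largest index with $\theta^\star\in\mathcal C_J$. On every run,*

$$\mathrm{Reg}_T\le40K\rho_{\rm mem}+36T\sum_{k=1}^K(\epsilon_k+\epsilon_{k+1})u_k+38T\epsilon_J .$$

The three terms account for memory, exploration and the final accuracy. The schedule makes the exploration term a convergent series, so the number of phases multiplies only the memory term.

**Theorem 1 (Upper bound of Algorithm 1).** *There is a universal constant $C$ such that, for every LBM instance with $d,T\ge1$ and $M\ge0$, and every $\delta\in(0,1]$,*

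$$\mathrm{Reg}_T\le C\Big(\sigma\sqrt{dT\big(m+\log(1/\delta)\big)}+dB(M+1)\,\Lambda(\rho_{\rm est})\Big)$$

*with probability at least $1-\delta$. The same bound holds for $\mathbb E[\mathrm{Reg}_T]$. In particular, $\delta=1$ gives*

$$\mathbb E[\mathrm{Reg}_T]\le C\big(\sigma d\sqrt T+dB(M+1)\Lambda_\star\big).$$

**Remark 2.** Suppose $\sigma d\le B\sqrt T$, since otherwise the earlier guarantee is no better than order $BT$. With its largest permitted regularizer, Theorem 1 of Liu and Jia (2026) gives a bound of order

$$\rho_{\rm mem}L_T+\sigma d\sqrt T\,L_T+\sigma\sqrt{dTL_T\log(1/\delta)}.$$

For $x\ge\sigma d\sqrt T$ we have $L\le L_T+x/\rho_{\rm mem}$, and hence $\rho_{\rm mem}\Lambda(x)\le\rho_{\rm mem}\log(e+L_T)+x$. Under the same assumptions, our bound is therefore at most of order

$$\rho_{\rm mem}\log(e+L_T)+\sigma d\sqrt T+\sigma\sqrt{dT\log(1/\delta)}.$$

Each of the three terms improves. When $m<d$, the middle term in Theorem 1 is the smaller quantity $\sigma\sqrt{dmT}$.

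### 4.2. Lower Bound

**Theorem 2 (Lower bound of LBM).** *There is a universal constant $c>0$ such that, for all $d,M,T\ge2$ and $R,S,\sigma>0$,*

$$\mathfrak R\ge c\min\big\{BT,\ \sigma d\sqrt T+dB(M+1)\Lambda_\star\big\}.$$

*If $\Lambda_\star\ge96$, there is also an instance with finitely many actions on which every policy, for some $\theta^\star$, has regret at least $c\,dBM\Lambda_\star$ with probability at least $1-e^{-d}$.*

In the hard instance, an action earns reward only after it has been repeated $M$ times. The best action is a random point $U\in[0,1)^{d-1}$, and the reward becomes flatter at each finer scale around $U$. A learner with small regret must leave each scale before it has learned much about the next digits of $U$. It then needs $\Omega(d)$ distinct measurements to find those digits, and each new measurement costs at least $M-1$ rounds of reward.

Combining the two theorems with the trivial bound $\mathrm{Reg}_T\le2BT$ gives the minimax rate.

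**Corollary 1.** *For all $d,M,T\ge2$, we have $\mathfrak R\asymp\min\{BT,\ \sigma d\sqrt T+dBM\Lambda_\star\}$ with universal constants. In particular, fix $d,R,S,\sigma$ and $\alpha\in(0,1)$, and let $M=\lceil T^\alpha\rceil$. As $T\to\infty$,*

$$\mathfrak R=\begin{cases}\Theta(\sqrt T),&\alpha<1/2,\\ \Theta(\sqrt T\log\log T),&\alpha=1/2,\\ \Theta(T^\alpha),&\alpha>1/2.\end{cases}$$

## 5. Conclusion

We identified the minimax regret of LBM up to universal constants for $d,M\ge2$. Estimation costs $\sigma d\sqrt T$, and memory costs $dBM\Lambda_\star$. The factor $\Lambda_\star$ is at most doubly logarithmic and cannot be removed. We have not optimized the constants, and those in the lower bound are very large.

Theorem 1 also covers $M\le1$ and $d=1$, but we do not claim that $\Lambda_\star$ is necessary there. The case $M=1$ is a natural next question, because our construction needs two stored actions to detect a change. Another is the exact rate under generalized linear rewards.

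## Appendix A. Related Works

**Linear bandits with memory.** Liu and Jia (2026) is the closest work. We use their observation that finite memory bounds the effect of the starting state. We also borrow two devices from their hard instances: rewards unlocked by $M$ repetitions, and a coordinate shared by all actions. Their additive lower bound supplies the part of Theorem 2 that does not involve $\Lambda_\star$.

**Linear bandits without logarithmic factors.** Without memory, regret $O(d\sqrt T)$ was obtained for ellipsoids by Zhang et al. (2025), and for compact action sets by Wang (2026) and Gopalan (2027). Wang (2026) uses nested active sets to charge a first estimation failure at the accuracy already reached. Our expectation bound uses the same accounting. These results do not charge for changes of action.

**Switching costs and batches.** Doubly exponential schedules appear in Cesa-Bianchi et al. (2013), Perchet et al. (2016), Gao et al. (2019) and Ruan et al. (2021). Simchi-Levi and Xu (2023) show that near-optimal regret with $d$ arms requires $\Omega(d\log\log T)$ switches. The doubly logarithmic effect in fixed dimension thus has a clear precedent, as does counting switches scale by scale. However, when $T$ is polynomial in $d$, a constant number of batches already gives regret $O(d\sqrt T)$ on $d$ arms. Our staircase instance remains hard in that regime.

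**Tools.** Lemma 4 is a matrix version of the exchange argument of Bhaskara et al. (2023) for the volumetric spanners of Hazan and Karnin (2016). The factor-two comparison in Lemma 2 is analogous to the one between estimated and true regret in Agarwal et al. (2014). Lemma 6 is a standard Gaussian mixture bound; see Kakade and Ng (2004). We prove all three.

## Appendix B. Detailed Proofs

To analyze Algorithm 1, we let it run to completion, with zero noise after round $T$. This defines every $\mathcal C_k$ and leaves the first $T$ rounds unchanged.

**Proof of Lemma 1.** The sequence $v_n=\sup_{|w|=n}\langle\Phi(w),\theta\rangle$ is subadditive, and $|v_n|\le Bn$. By Fekete's lemma, $v_n/n\to g(\theta)\in[-B,B]$. This gives $D_\theta(w)\le2B|w|$. Since $v_n\ge ng(\theta)$ and $b>0$, some path of length $n$ has deficit at most $b$.

Executing $w$ repeatedly earns at least $\langle\Phi(w),\theta\rangle-BM$ in every $|w|+M$ rounds. Hence $(|w|+M)g(\theta)\ge\langle\Phi(w),\theta\rangle-BM$, which implies $D_\theta(w)\ge-2BM\ge-b$. ∎

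**Proof of Lemma 2.** The case $k=1$ follows from Lemma 1. Assume the claim for $k$, and take $\theta,\theta'\in\mathcal C_{k+1}\subseteq\mathcal C_k$. Under either form of the update, $\|\theta-\theta'\|_{(k)}\le2\beta_k$. Put $E=2\beta_k\sqrt{n_k}=\epsilon_{k+1}n_k/6$. For $w\in\mathcal W_k$, Cauchy–Schwarz and (1) give

$$|\langle\Phi(w),\theta-\theta'\rangle|\le2\beta_k\sum_j\|\phi_j\|_{V_k^{-1}}\le2\beta_k\sqrt{|w|\operatorname{tr}(V_k^{-1}G(w))}\le E.\tag{2}$$

Now let $w$ be arbitrary. Cut it from left to right, closing a piece as soon as its length reaches $n_k$ or its deficit under $\bar\theta_k$ exceeds $c_k$. One step adds at most $2B\le c_k$ to the deficit, so every piece lies in $\mathcal W_k$.

Let $q_1$ pieces have deficit above $c_k$, and let $q_2$ be the number of other pieces. Then $q_2\le1+|w|/n_k$. Every piece has deficit at least $-b\ge-c_k$, so $D_{\bar\theta_k}(w)\ge c_k(q_1-q_2)$. The induction hypothesis, together with $c_k\ge\epsilon_kn_k$ and $n_{k-1}\le n_k$, now yields

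$$q_1+q_2\le2q_2+\frac{D_{\bar\theta_k}(w)}{c_k}\le3\Big(1+\frac{|w|}{n_k}\Big)+\frac{2D_\theta(w)_+}{c_k}.$$

Sum (2) over the pieces and use $c_k\ge2E$:

$$|\langle\Phi(w),\theta-\theta'\rangle|\le3E\Big(1+\frac{|w|}{n_k}\Big)+D_\theta(w)_+.\tag{3}$$

Apply (3), with $\theta$ and $\theta'$ exchanged, to a path of length $n$ with $D_{\theta'}(w)\le b$. By Lemma 1,

$$n\big(g(\theta')-g(\theta)\big)=\langle\Phi(w),\theta'-\theta\rangle+D_{\theta'}(w)-D_\theta(w)\le3E(1+n/n_k)+3b.$$

Letting $n\to\infty$ gives $g(\theta')-g(\theta)\le3E/n_k$. Therefore, for any path $w$,

$$D_{\theta'}(w)=D_\theta(w)+|w|\big(g(\theta')-g(\theta)\big)+\langle\Phi(w),\theta-\theta'\rangle\le2D_\theta(w)_++\frac{6E}{n_k}(|w|+n_k).$$

This is the claim for $k+1$. ∎

**Proof of Lemma 3.** By Lemma 1, $\mathrm{OPT}_T\le Tg(\theta^\star)+b$, and the part of the completed run after round $T$ has deficit at least $-b$. The regret is thus at most $2b$ plus the deficit of the completed run under $\theta^\star$.

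Each set-up has deficit at most $b$. In phase $k$, both $\bar\theta_k$ and $\theta^\star$ lie in $\mathcal C_{\min\{k,J\}}$. By Lemma 2, each explored path has deficit at most $4c_k+2(\epsilon_k+\epsilon_J)n_k$. Likewise, since $n_{J-1}\le T$, the final path has deficit at most $2b+2\epsilon_JT$. Hence

$$\mathrm{Reg}_T\le5b+2\epsilon_JT+3d\sum_{k=1}^K\big[5b+6(\epsilon_k+\epsilon_{k+1})n_k+2\epsilon_Jn_k\big].$$

Since $u_kT/d\ge1$, we have $dn_k\le2u_kT$. Minimality of $K$ gives $u_{K-1-j}\le e^{-(4/3)^j}\le e^{-1-j/3}$ for $0\le j\le K-2$. Together with $u_K\le1$, this implies

$$\sum_{k\le K}u_k\le3,\qquad\sum_{k\le K}u_k^{1/12}\le38.\tag{4}$$

Substituting these bounds and $db=2\rho_{\rm mem}$ proves the lemma. ∎

**Proof of Theorem 1.** If $T\le d(M+1)$, the regret is at most $2BT\le2\rho_{\rm mem}$. Assume otherwise. Since $\log(1/u_k)=(3/4)^{k-1}L$,

$$K\le2+\frac{\log_+(L/\log\kappa)}{\log(4/3)}\le6\Lambda(\rho_{\rm est}).$$

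For $u\in(0,1]$ we have $3+\log(1/u)\le3u^{-1/3}$. As $m\ge1$, it follows that $\beta_k^2\le12\sigma^2(m+\log(1/\delta))u_k^{-1/3}$. Using $n_k\ge u_kT/d$, we obtain

$$T\epsilon_{k+1}\le42\rho_{\rm est}u_k^{-2/3}.\tag{5}$$

Consequently, both $T\epsilon_{k+1}u_k$ and $T\epsilon_{k+1}u_{k+1}$ are at most $42\rho_{\rm est}u_k^{1/12}$. Also $T\epsilon_1u_1=2\rho_{\rm mem}$. By (4),

$$T\sum_{k\le K}(\epsilon_k+\epsilon_{k+1})u_k\le2\rho_{\rm mem}+3192\rho_{\rm est}.\tag{6}$$

Finally, (5) and $u_K\ge1/\kappa$ give

$$T\epsilon_{K+1}\le42\kappa\rho_{\rm est}=42(e\rho_{\rm est}+\rho_{\rm mem}).\tag{7}$$

If $J=k\le K$, then $\|\hat\theta_k-\theta^\star\|_{(k)}\ge\beta_k$. Lemma 5 therefore gives $\mathbb P(J=k)\le\delta u_k/3$. By (4), $J=K+1$ with probability at least $1-\delta$. On this event, Lemma 3, (6) and (7) prove the stated bound. For the expectation, apply the same estimates after noting that

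$$\mathbb E[T\epsilon_J]\le T\epsilon_{K+1}+T\sum_{k\le K}\epsilon_ku_k.\qquad∎$$

**Proof of Theorem 2.** We use Theorem 2 of Liu and Jia (2026), which states that for a universal $c_0>0$,

$$\mathfrak R\ge c_0\big(dB(M+1)+\sigma d\sqrt T\big)\quad\text{whenever } d\ge2\text{ and }T\ge d\max\Big\{M,1,\frac{\sigma^2d}{48B^2}\Big\}.$$

The quantity $\mathfrak R$ is nondecreasing in $d$, $M$ and $\sigma$, because increasing any of them enlarges the class of instances. Apply the cited bound with

$$d'=\min\{d,T\},\qquad M'=\min\{M,\lfloor T/d'\rfloor\},\qquad\sigma'=\min\{\sigma,B\sqrt T/d'\}.$$

These values satisfy its conditions. If any of them is smaller than the original value, the resulting bound is at least $c_0BT$. In all cases,

$$\mathfrak R\ge c_0\min\{BT,\ \rho_{\rm mem}+\sigma d\sqrt T\}.\tag{8}$$

This proves the theorem when $\Lambda_\star<96$.

Suppose now that $\Lambda_\star\ge96$. For the rest of this proof, set

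$$\kappa=e+\frac{B(M+1)}{\sigma\sqrt T},\qquad K=\lfloor\Lambda_\star/2\rfloor\ge48,\qquad N=\lceil e^{240}K^8\kappa\rceil .$$

We check the hypotheses of Lemma 7. We have $\log N\le250K\log\kappa$ and

$$L/\log\kappa=e^{\Lambda_\star}-e\ge e^{2K}-e\ge251K4^K.$$

Thus $L\ge\log K+4^K\log N$. Equivalently, $T\ge Kd(M+1)N^{4^K}$, which is at least the horizon required there. The noise in Lemma 7 is admissible, because its standard deviation is at most $BKM/(N\sqrt T)\le\sigma K\kappa/N\le\sigma$.

Lemma 7 therefore gives, with probability at least $1-e^{-d}$, regret at least

$$\frac{B(d-1)K(M-1)}{96}\ge\frac{\rho_{\rm mem}\Lambda_\star}{1728}.$$

The same holds for some fixed parameter in the support of the prior. Regret is nonnegative, so $\mathfrak R\ge\rho_{\rm mem}\Lambda_\star/3456$. Taking the larger of this bound and (8) completes the proof. ∎

## Appendix C. Technical Lemmas

**Lemma 4 (Small designs).** *Let $\mathcal G$ be a bounded family of positive semidefinite operators on a space of dimension at most $d$. Suppose that some $3d$ members, with repetition allowed, have an invertible sum. Then some such sum $V$ satisfies $\operatorname{tr}(V^{-1}G)\le1$ for all $G\in\mathcal G$.*

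*Proof.* Let $V=\sum_{i\le3d}G_i$ be invertible, and suppose that $\operatorname{tr}(V^{-1}G)>1$ for some $G\in\mathcal G$. Some index $i$ has $\operatorname{tr}(V^{-1}G_i)\le1/3$. Then $V'=V-G_i$ satisfies $0\prec V'\preceq V$ and $\det V'\ge\frac23\det V$. Hence

$$\det(V'+G)\ge\det V'\,\big(1+\operatorname{tr}(V'^{-1}G)\big)\ge\tfrac43\det V.$$

The determinants are bounded, so only finitely many such exchanges are possible. ∎

**Lemma 5 (Confidence).** *For every $k\le K$, we have $\mathbb P(\|\hat\theta_k-\theta^\star\|_{(k)}\ge\beta_k)\le\delta u_k/3$.*

*Proof.* Condition on the history before phase $k$, which fixes the features $\phi_t$ used in the estimate. The vector $Z=V_k^{-1/2}\sum_t\phi_t\eta_t$ satisfies $\mathbb Ee^{\langle v,Z\rangle}\le e^{\sigma^2\|v\|^2/2}$ for every $v$. Moreover, $\langle\phi,\hat\theta_k-\theta^\star\rangle=\langle V_k^{-1/2}\phi,Z\rangle$ for every feature $\phi$.

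Averaging over $v\sim\mathcal N(0,I/(2\sigma^2))$ gives $\mathbb Ee^{\|Z\|^2/(4\sigma^2)}\le2^{d/2}$. Since $\|\hat\theta_k-\theta^\star\|_{(k)}\le\|Z\|$, the failure probability is at most $2^{d/2}e^{-\beta_k^2/(4\sigma^2)}$. This suffices when $m=d$. Otherwise, a union bound over the features gives $2|\mathcal A|^{M+1}e^{-\beta_k^2/(2\sigma^2)}\le\delta u_k/3$. ∎

**Lemma 6 (Gaussian mixture).** *Let $y_j=\mu_j+\langle z_j,\xi\rangle+\eta_j$, where the $\eta_j$ are independent $\mathcal N(0,\nu^2)$ variables and $\mu_j,z_j$ are fixed functions of $y_1,\dots,y_{j-1}$. Let $f_\xi$ be the density of $(y_1,\dots,y_n)$, and let $\bar f$ be its average over $\xi\sim\mathcal N(0,h^2I)$. For every $\xi$ and every observation sequence,*

$$\log\frac{f_\xi}{\bar f}\le\frac{\|\xi\|^2}{2h^2}+\frac12\log\det(I+W),\qquad W=\frac{h^2}{\nu^2}\sum_{j\le n}z_jz_j^\top.$$

*Proof.* Fix the observations. The function $F(\xi')=-\log f_{\xi'}+\|\xi'\|^2/(2h^2)$ is quadratic with Hessian $h^{-2}(I+W)$. Gaussian integration gives $\bar f=\det(I+W)^{-1/2}e^{-\min F}$, and $\min F\le F(\xi)$. ∎

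**Lemma 7 (Staircase instance).** *Let $d,M\ge2$, and let $K\ge48$ and $N\ge e^{240}K^8$ be integers. Put $p=d-1$ and $\Gamma=pK(M-1)/12$, and suppose that $T\ge\Gamma N^{4^K}$. Then there are an LBM instance with finitely many actions, a prior on $\Theta$, and Gaussian noise of standard deviation at most $BKM/(N\sqrt T)$ such that every policy satisfies*

$$\mathbb P\big(\mathrm{Reg}_T\ge B\Gamma/8\big)\ge1-e^{-d}.$$

*Proof.* All vector norms without a subscript are Euclidean.

**Step 1: A staircase with $K$ scales.** Set $\omega=8\Gamma/(pN^2T)$ and $\ell_0=1$. For $1\le k\le K$, define

$$N_k=N^{4^{K-k}},\qquad\ell_k=\ell_{k-1}/N_k,\qquad\gamma_k=\omega N_k^2/\ell_k^2 .$$

The identity $N_{k-1}=N_k^4$ and the assumption on $T$ give

$$\gamma_k\ell_{k-1}^2=\omega N_k^4,\qquad \gamma_k/\gamma_{k-1}=N_k^{-4}\ \ (k\ge2),\qquad\gamma_1\le\frac1{2p}.\tag{9}$$

In particular, $\sum_{j\ge k}\gamma_j\le2\gamma_k$. For $v\in[0,1]$, write $\lfloor v\rfloor_k=\ell_k\lfloor v/\ell_k\rfloor$ and let

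$$Q(v)=\sum_{k=1}^K\gamma_k\lfloor v\rfloor_k.$$

This function is nondecreasing and takes values in $[0,1/p]$. We apply both $Q$ and $\lfloor\cdot\rfloor_k$ to vectors coordinatewise. For $x,U\in[0,1]^p$, define

$$\Psi(x)=\sum_i\int_0^{x_i}Q(v)\,dv,\qquad\Delta_U(x)=\Psi(x)-\Psi(U)-\langle Q(U),x-U\rangle=\sum_i\int_{U_i}^{x_i}\big(Q(v)-Q(U_i)\big)dv.$$

Then $0\le\Delta_U(x)\le\|x-U\|/\sqrt p\le1$.

For every $k$ we have $|Q(v)-Q(v')|\ge\gamma_k(|v-v'|-\ell_k)_+$. Integrating gives $\Delta_U(x)\ge\frac{\gamma_k}2\sum_i(|x_i-U_i|-\ell_k)_+^2$, and hence $\|x-U\|^2\le2p\ell_k^2+4\Delta_U(x)/\gamma_k$. We will use this in the form

$$\|x-U\|^2>4p\ell_k^2\quad\Longrightarrow\quad\|x-U\|^2\le8\Delta_U(x)/\gamma_k.\tag{10}$$

**Step 2: The instance.** Let $\mathcal X=\{0,\ell_K,\dots,1-\ell_K\}^p$. For $x\in\mathcal X$, define vectors in $\mathbb R^d$ by

$$a(x)=\tfrac1{\sqrt2}\big(1,\ x/\sqrt p\big),\qquad\psi(x)=\big(1-\Psi(x),\ x/\sqrt p\big).$$

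The action set is $\{a(x):x\in\mathcal X\}$. With $e_1$ the first basis vector, let $A(s)=(R/\sqrt2)\,e_1\psi(x)^\top$ if $s=(a(x),\dots,a(x))$, and let $A(s)=0$ for all other states. The norm constraints hold because $\|a(x)\|\le1$ and $\|\psi(x)\|\le\sqrt2$. The initial state consists of $M$ copies of $a(0)$.

Draw $U$ uniformly from $\mathcal X$ and set

$$\theta^\star=\frac{S\lambda_U}2\big(1,\ \sqrt p\,Q(U)\big),\qquad\frac1{\lambda_U}=1+\max_{x\in[0,1]^p}\big\{\langle x,Q(U)\rangle-\Psi(x)\big\}.$$

The maximum is attained at $x=U$ and lies in $[0,1]$. Thus $\lambda_U\in[1/2,1]$ and $\|\theta^\star\|\le S$.

Call round $t$ *active with label $x_t$* if $s_t=(a(x_t),\dots,a(x_t))$. From now on, measure rewards in units of $B/4$. An inactive round has mean reward zero. Whatever action is played, an active round with label $x$ has mean reward

$$\mu_U(x)=\lambda_U\big(1-\Psi(x)+\langle x,Q(U)\rangle\big)=1-\lambda_U\Delta_U(x)\in[0,1].$$

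In these units, take independent Gaussian noise of variance $\nu^2=\omega\Gamma/p$. In the original units, its standard deviation is $B\sqrt8\,\Gamma/(4pN\sqrt T)\le BKM/(N\sqrt T)$. By conditioning on the learner's random seed, we may assume that the policy is deterministic.

**Step 3: Small regret forces a scale with few changes.** All sums over time below run over active rounds in $\{1,\dots,T\}$. Define the loss

$$\mathcal L=\#\{\text{inactive rounds}\}+\lambda_U\sum_t\Delta_U(x_t).$$

The learner's total mean reward is $T-\mathcal L$, while repeating $a(U)$ earns at least $T-M$. Since $\Gamma\ge2M$, the event $\mathcal L>\Gamma$ implies $\mathrm{Reg}_T\ge B\Gamma/8$ in the original units. It remains to prove that $\mathbb P(\mathcal L\le\Gamma)\le e^{-d}$.

An active round is a *change* if its label differs from that of the previous active round. The memory windows of these two rounds are disjoint, so at least $M-1$ inactive rounds lie between them. Thus $\mathcal L\le\Gamma$ allows at most $pK/12$ changes.

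Let $\tau_0=1$. For $k\ge1$, let $\tau_k$ be the first active round with $\|x_t-U\|^2\le4p\ell_k^2$, or $\infty$ if there is none. These times are nondecreasing in $k$. By (10), for $j\ge1$,

$$\sum_{t<\tau_j}\Delta_U(x_t)\le2\Gamma\quad\Longrightarrow\quad\sum_{t<\tau_j}\|x_t-U\|^2\le\frac{16\Gamma}{\gamma_j}.\tag{11}$$

Suppose that $\mathcal L\le\Gamma$ and $\tau_K=\infty$. By (11), there are at most $4\Gamma/(p\gamma_K\ell_K^2)=T/2$ active rounds. There are also at most $\Gamma<T/2$ inactive rounds, which is a contradiction. So $\mathcal L\le\Gamma$ implies $\tau_K\le T$.

Let $F_k(U)$ be the event that all of the following hold:

- $\tau_k\le T$ and $\sum_{t<\tau_k}\Delta_U(x_t)\le2\Gamma$;
- there are at most $pK/12$ changes in $[1,\tau_k]$;
- there are at most $p/12$ changes in $(\tau_{k-1},\tau_k]$.

By the pigeonhole principle,

$$\{\mathcal L\le\Gamma\}\subseteq\bigcup_{k=1}^KF_k(U).\tag{12}$$

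**Step 4: A local linear model.** Fix $k$. Write $\ell=\ell_{k-1}$, $h=\gamma_k\ell$, $\bar U=\lfloor U\rfloor_{k-1}$ and $\zeta=Q(U)-Q(\bar U)$. Because the grids are nested,

$$\zeta_i=\sum_{j\ge k}\gamma_j\big(\lfloor U_i\rfloor_j-\bar U_i\big)\in[0,2h].$$

The definition of $\Delta$ gives $\Delta_U(x)=\Delta_{\bar U}(x)+\Delta_U(\bar U)-\langle\zeta,x-\bar U\rangle$. Hence $\mu_U(x)=\mu_{\bar U}(x)+\langle z(x),\xi\rangle$, where

$$z(x)=\big(x-\bar U,\ \sqrt p\,\ell,\ \sqrt p\,\Delta_{\bar U}(x)\big),\qquad\xi=\Big(\lambda_U\zeta,\ -\frac{\lambda_U\Delta_U(\bar U)}{\sqrt p\,\ell},\ \frac{\lambda_{\bar U}-\lambda_U}{\sqrt p}\Big).$$

We have $\Delta_U(\bar U)\le2p\ell h$ and $|\lambda_{\bar U}-\lambda_U|\le|1/\lambda_{\bar U}-1/\lambda_U|\le\|\zeta\|_1\le2ph$. Each of the three blocks of $\xi$ therefore has squared norm at most $4ph^2$. Using also $\sqrt p\,\Delta_{\bar U}(x)\le\|x-\bar U\|$ and $\|U-\bar U\|^2\le p\ell^2$, we get

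$$\|\xi\|^2\le12ph^2,\qquad\|z(x)\|^2\le2\|x-\bar U\|^2+p\ell^2\le4\|x-U\|^2+5p\ell^2.\tag{13}$$

Let $\mathbb P_U$ be the law of the observations given $U$. Let $\overline{\mathbb P}$ be the law obtained by replacing $\xi$ with a single draw from $\mathcal N(0,h^2I_{p+2})$. The law $\overline{\mathbb P}$ depends on $U$ only through $\bar U$.

**Step 5: Few changes reveal little information.** Fix $U$ and a history in $F_k(U)$. Define

$$W_0=\frac{h^2}{\nu^2}\sum_{t<\tau_{k-1}}z(x_t)z(x_t)^\top,\qquad W_1=\frac{h^2}{\nu^2}\sum_{\tau_{k-1}\le t<\tau_k}z(x_t)z(x_t)^\top .$$

We show that $W_0$ has small trace and $W_1$ has small rank. By (9), $h^2/\nu^2=p\gamma_kN_k^4/\Gamma$.

For an active round $t<\tau_{k-1}$ we have $\|x_t-U\|^2>4p\ell^2$, so (13) gives $\|z(x_t)\|^2\le6\|x_t-U\|^2$. For an active round $t<\tau_k$, it similarly gives $\|z(x_t)\|^2\le6N_k^2\|x_t-U\|^2$. If $k=1$, then $W_0=0$. For every $k$, (9) and (11) thus yield

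$$\operatorname{tr}W_0\le96p,\qquad\operatorname{tr}W_1\le96pN_k^6 .$$

At most $1+p/12$ distinct labels occur in $[\tau_{k-1},\tau_k]$. The label at $\tau_k$ has not occurred earlier, by the definition of $\tau_k$. Hence $\operatorname{rank}W_1\le p/12$.

A positive semidefinite matrix $W$ of rank at most $r$ satisfies $\log\det(I+W)\le r\log(1+\operatorname{tr}W/r)$ for any real $r>0$. Therefore

$$\log\det(I+W_0+W_1)\le\operatorname{tr}W_0+\log\det(I+W_1)\le96p+\frac p{12}\log\big(1+1152N_k^6\big).$$

Apply Lemma 6, with zero mean and zero regressor in inactive rounds. By (13), the log-likelihood ratio of $\mathbb P_U$ to $\overline{\mathbb P}$ for the observations before $\tau_k$ is at most

$$6p+48p+\frac p{24}\log\big(1153N_k^6\big)\le55p+\frac p4\log N_k .$$

For each $t$, the event $F_k(U)\cap\{\tau_k=t\}$ is determined by $y_1,\dots,y_{t-1}$. Integrating the likelihood bound over this event and summing over $t$ gives

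$$\mathbb P_U\big(F_k(U)\big)\le e^{55p}N_k^{p/4}\ \overline{\mathbb P}\big(F_k(U)\big).\tag{14}$$

**Step 6: The next digits cannot be guessed.** Fix $\bar U$ and average (14) over the conditional law of $U$. On the right side, the history has law $\overline{\mathbb P}$ and is independent of $U$. The coordinates $U_i$ are independent, each uniform on $\ell_{k-1}/\ell_K$ consecutive grid points.

For a fixed $x$, the inequality $\|x-U\|^2\le4p\ell_k^2$ requires $|x_i-U_i|<3\ell_k$ in at least $p/2$ coordinates. Each coordinate satisfies this with probability at most $6/N_k$. The inequality therefore has probability at most $2^p(6/N_k)^{p/2}=(24/N_k)^{p/2}$.

On $F_k(U)$, one of the first $1+\lfloor pK/12\rfloor\le K2^p$ distinct labels satisfies that inequality. A union bound and (14) give

$$\mathbb P\big(F_k(U)\big)\le K2^p\,e^{55p}N_k^{p/4}\Big(\frac{24}{N_k}\Big)^{p/2}\le K\big(e^{58}N^{-1/4}\big)^p\le\frac{e^{-2p}}K ,$$

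where the last step uses $N^{1/4}\ge e^{60}K^2$. By (12), $\mathbb P(\mathcal L\le\Gamma)\le e^{-2p}\le e^{-d}$. ∎
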